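# Updating the Q_n Estimator in Sublinear Expected Time and Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Q_n and the Hodges-Lehmann estimator can be updated exactly in a moving window of width $n$ in sublinear time when only $O(n)$ memory is available. We construct a randomized algorithm which is exact on every input and needs $O(n)$ memory and $O(n)$ time per update. For a constant signal with i.i.d. noise of any distribution, its expected update time after a short start-up is $O(n^{3/4}\log^4 n)$. The algorithm stores a buffer of about $n^{5/4}$ candidate solutions implicitly, using rainbow tables from cryptanalysis. We also show that the known explicit buffer of linear size takes $\Omega(n)$ expected amortized time for the Q_n of Gaussian white noise, contrary to a published logarithmic bound.

## 1 Introduction

Monitoring devices estimate the level and the variability of a time series from its $n$ most recent observations. When the data contain artifacts, attractive choices are the Hodges-Lehmann location estimator (HL) and the Q_n scale estimator of Rousseeuw and Croux (1993), which combine robustness with high efficiency. Both are order statistics of about $n^2/2$ pairwise values. A device should refresh them quickly without storing much more than the window itself.

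Croux and Rousseeuw (1992) compute the Q_n offline in $O(n\log n)$ time. Nunkesser, Schettlinger and Fried (2008) keep a buffer of $O(n)$ pairwise values around the current solution. They state an expected amortized update time of $O(\log n)$ for a constant signal with stationary noise. Cafaro et al. (2021) observe frequent recomputations of this buffer in experiments, and give an algorithm with $O(n)$ update time and $O(n)$ memory. The exact method of Nunkesser (2026) and the approximate method of Epicoco et al. (2022) also spend at least linear time per update. The logarithmic bound is still quoted, but we will see that it does not hold. This leaves the question whether linear memory permits sublinear updates at all, even for white noise.

We answer this question affirmatively. Under white noise, the solution moves by about $nr$ ranks during $r^2$ updates. A buffer which lasts that long has about $nr$ elements, and rebuilding it costs only about $n/r$ per update. It does not fit into memory, however. We compress it by the factor $r$ in such a way that any $r$ consecutive elements can be recovered in about $r^3$ steps. The choice $r=n^{1/4}$ balances the two costs at $n^{3/4}$. To our knowledge, this gives the first exact algorithm with linear memory and a valid polynomially sublinear bound on the expected update time for such data. The analysis extends to correlated Gaussian noise with outliers and, for the Q_n with i.i.d. noise, to linear trends.

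The compression uses Hellman's (1980) time-memory trade-off for inverting functions, made rigorous by Fiat and Naor (1999), in the form of Oechslin's (2003) rainbow tables. Naor and Sieradzki (2026) analyze rainbow tables rigorously, and Dinur et al. (2026) study the reporting of all preimages. Closest to our use are the static structures of Kopelowitz and Porat (2019) and Golovnev et al. (2020) for searching in sets of sums, and of Aronov et al. (2024) for searching and selection in implicit sets. Applied to all pairs of a window, these need quadratic preprocessing time, and superlinear memory for sublinear queries. Our contribution is to invert only on the narrow range of ranks which the moving estimate can reach, and to obtain exact answers from a buffer that belongs to an earlier window.

Section 2 develops and analyzes the algorithm. Section 3 compares it with the explicit buffer, and Section 4 concludes.

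## 2 An update algorithm with a compressed buffer

Let $W_t=(x_{t-n+1},\dots,x_t)$ for $t\ge n$. For the Q_n, the *pairs* of $W_t$ are the index pairs $i<j$, with *values* $|x_i-x_j|$, and $k=\binom{\lfloor n/2\rfloor+1}{2}$. For the HL estimator, they are the index pairs $i\le j$, with values $x_i+x_j$, and $k$ is the middle rank. If there are two middle ranks, we run the algorithm for both. Up to a known factor, the task is to return the $k$th smallest value $\theta_t$ as soon as $x_t$ has arrived. Ties are allowed.

Let $R_t(z)$ count the pairs of $W_t$ with value at most $z$, and $R_t(z-)$ those with value less than $z$. Thus $\theta_t\le z$ if and only if $R_t(z)\ge k$. The *drift* between two windows is

$$d(s,t)=\sup_z|R_t(z)-R_s(z)|.$$

It also bounds $|R_t(z-)-R_s(z-)|$.

A memory word holds a real number or an integer of $O(\log n)$ bits. Apart from the final scaling, real numbers are only added, subtracted and compared. These operations, integer arithmetic and drawing a uniform random integer have unit cost. The random choices are independent of the data. Throughout, $n$ is sufficiently large.

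Given the sorted window $X$, one can find $\theta_t$ in $O(n)$ time by the selection algorithm for sorted $X+Y$ of Mirzaian and Arjomandi (1985). For the Q_n, select rank $k+n+\binom n2$ in $X+(-X)$. For the HL estimator, $\theta_t$ lies between the elements of ranks $2k-n$ and $2k$ of the full matrix $X+X$. Fewer than $n$ entries lie strictly between these, so scans along the two boundaries and one ordinary selection finish the task. We call this method the *fallback*.

The algorithm has a parameter $H\in[1/2,1)$, where $H=1/2$ suits white noise. We fix in advance

$$\gamma=\frac{3H}{1+2H}<1,\qquad r=\big\lceil n^{H/(1+2H)}\big\rceil,\qquad L=\Big\lceil \frac{n^{1/(1+2H)}}{\ln^2 n}\Big\rceil,$$

and a prime $N$ with $2nr\le N\le 4nr$. Note that $r=O(n^{1/3})$ and $L\le\sqrt n$.

### 2.1 The Compressed Buffer

Sort a window $W_s$ as $y_1\le\dots\le y_n$, and order its pairs $(i,j)$ by value, then by $i$, then by $j$. Within each row $i$, this is the order of the columns $j$. Put $k_0=k-nr$. The *buffer* consists of the pairs of ranks $k_0+1,\dots,k_0+N$. We cut it into $K=\lceil N/r\rceil\le4n$ *cells* of $r$ consecutive pairs, the last cell possibly being smaller.

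Let $z_c$ be the value of the last pair of cell $c$, and let $z_0$ be the value of rank $k_0$. Every pair with value strictly between $z_{c-1}$ and $z_c$ belongs to cell $c$. Hence, for $z_{c-1}<z<z_c$,

$$R_s(z)=R_s(z_{c-1})+\#\{\text{pairs of cell } c \text{ with value in }(z_{c-1},z]\}. \tag{1}$$

We never store the buffer itself. Instead, we keep $y_1,\dots,y_n$ and two kinds of information.

First, we number the buffer elements. The pairs of rank at most $m$ form an initial segment of each row. These segments are found in $O(n\log n)$ time by selecting the $m$th value, counting the smaller and the equal entries of each row, and distributing the ties in row order. Doing this for $m=k_0$ and $m=k_0+N$ gives a run of consecutive buffer elements in each row. We store the first column of each run and the cumulative run lengths, and number the elements row by row from $0$ to $N-1$. A binary search converts a number into its pair.

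Second, we merge the runs with a heap, in $O(N\log n)$ time and $O(n)$ memory. We retain only the last pair of each cell, the values $z_c$, and the counts $R_s(z_c)$ and $R_s(z_0-)$. If $z_c<z_K$, then $R_s(z_c)$ is known when the merge first meets a larger value. The counts $R_s(z_K)$ and $R_s(z_0-)$ are computed directly.

Let $f(e)\in\{1,\dots,K\}$ be the cell of the element with number $e\in\mathbb Z_N$. We can evaluate $f$ in $O(\log n)$ time by searching among the retained pairs. Listing a cell means finding all preimages under $f$. By construction, $f$ takes each value at most $r$ times, whatever the data are. This is what rainbow tables require. The next lemma is a version of the known trade-off, which we prove in the form needed here.

**Lemma 1.** *In $O(nr\log^2n)$ time and with $O(n)$ memory, including workspace, one can build the above information and random tables which, given $c$, list a subset of cell $c$ in $O(r^3\log^4n)$ time. With probability at least $1-n^{-2}$, the list is complete for every $c$.*

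*Proof.* Let $\tau=\lceil64r\ln n\rceil$ and $\mu=\lfloor N/(2r\tau)\rfloor\ge1$. We build $\tau$ independent tables.

For one table, draw maps $g_j(c)=a_jc+b_j \bmod N$ for $1\le j<\tau$, and starting points $e_{i,1}$ for $1\le i\le\mu$. All coefficients and starting points are independent and uniform on $\mathbb Z_N$. Define the $i$th *chain* by

$$e_{i,j+1}=g_j(f(e_{i,j})),\qquad 1\le j<\tau,$$

and call $f(e_{i,\tau})$ its *label*. A chain is *kept* if no other chain of the table has the same label. We store the maps, and the labels and starting points of the kept chains, sorted by label. All tables together need $O(\tau\mu+\tau^2)=O(n)$ memory and are built in $O(\tau^2\mu\log n)=O(nr\log^2n)$ time.

To list cell $c$, we do the following for every table and every position $j$. Starting from $c$, apply $f\circ g_j,\dots,f\circ g_{\tau-1}$ and look up the result among the labels. If it is the label of a kept chain $i$, recompute $e_{i,j}$ from the starting point and report it if $f(e_{i,j})=c$. A search tree removes duplicates. The total time is $O(\tau^3\log n)$, and every element of cell $c$ which lies on a kept chain is reported.

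It remains to show that the kept chains are likely to cover $\mathbb Z_N$. Fix $e\in\mathbb Z_N$ and one table. Let $E_{i,j}$ be the event that $e_{i,j}=e$ and chain $i$ is kept.

Two chains $i\ne i'$ share their label exactly if they *collide*, that is, if they lie in the same cell at the same position. Before their first collision, their next elements are independent and uniform given the past, because $N$ is prime. The next element of chain $i$ is uniform in any case. We can therefore couple the two chains with independent uniform variables $U_1,\dots,U_\tau,V_1,\dots,V_\tau$ such that chain $i$ equals $U$, and chain $i'$ equals $V$ up to and including the first collision. Consequently,

$$P(e_{i,j}=e,\ i\text{ and }i'\text{ collide})\le\sum_{j'=1}^{\tau}P\big(U_j=e,\ f(V_{j'})=f(U_{j'})\big)\le\frac{\tau r}{N^2}.$$

It follows that $P(E_{i,j})\ge 1/N-\mu\tau r/N^2\ge1/(2N)$.

Two distinct events $E_{i,j}$ and $E_{i',j'}$ are disjoint if $j=j'$. If $j<j'$, the coefficient $b_{j'-1}$ makes $e_{i',j'}$ uniform and independent of $e_{i,j}$, so their intersection has probability at most $N^{-2}$. Put $\lambda=\mu\tau/N$, which lies between $1/(4r)$ and $1/(2r)$. Bonferroni's inequality gives

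$$P\Big(\bigcup_{i,j}E_{i,j}\Big)\ge\frac\lambda2-\frac{\lambda^2}2\ge\frac\lambda4\ge\frac1{16r}.$$

Thus all tables miss $e$ with probability at most $\exp(-\tau/(16r))\le n^{-4}$. Summing over the $N\le n^2$ elements completes the proof. □

### 2.2 Online Algorithm

We keep the last $n+2L$ observations in a circular array, and the current window in a balanced tree supporting rank and selection queries. For $s=n,n+L,n+2L,\dots$, the compressed buffer of $W_s$ is built in $L$ equal portions during the updates $s+1,\dots,s+L$. It then *serves* the updates $s+L+1,\dots,s+2L$ without being modified, and is discarded afterwards. The first $L$ updates use the fallback.

Suppose that the buffer of $W_s$ serves update $t$, and put $\ell=t-s\le2L$. Let $A$ consist of the $\ell$ observations which have arrived since time $s$, $D$ of the $\ell$ observations which have departed, and $C$ of the $n-\ell$ observations common to both windows. Let $G_A(z)$ count the pairs of $W_t$ which have a member in $A$ and value at most $z$. Define $G_D(z)$ in the same way for $W_s$ and $D$. Then

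$$R_t(z)=R_s(z)+G_A(z)-G_D(z), \tag{2}$$

and the same holds for strict counts.

In $O(L\log n)$ time we sort $A$ and $D$ and temporarily remove $A$ from the tree, which then represents $C$. For each $x\in A$, the pairs with members of $C$ form at most two sorted lists. The pairs with subsequent members of the sorted set $A$, including $x$ itself for the HL estimator, form one more. We call these $O(L)$ implicit lists the *new lists*. Accessing an entry of a list, or counting its entries up to $z$, takes $O(\log n)$ time. The same applies to $D$. So $G_A(z)-G_D(z)$ can be evaluated in $O(L\log n)$ time.

**Update at time $t$**

1. Insert $x_t$, delete $x_{t-n}$, carry out one portion of the construction of the next buffer, and prepare the lists.
2. If $R_t(z_0-)\ge k$ or $R_t(z_K)<k$, use the fallback.
3. Find by binary search the smallest $c$ with $R_t(z_c)\ge k$. If $c=0$, return $z_0$.
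4. List cell $c$ by Lemma 1 and sort it. If the list is shorter than the known size of the cell, use the fallback.
5. Among $z_c$, the values in cell $c$ and the entries of the new lists, return the smallest $z$ with $R_t(z)\ge k$.

The set $A$ is put back into the tree before returning or using the fallback.

**Theorem 1.** *For every time series, the algorithm returns $\theta_t$ exactly, using $O(n)$ memory and $O(n)$ time per update. If the buffer of $W_s$ serves update $t$ and $d(s,t)\le nr$, then this update takes $O(n^\gamma\log^4n)$ time with probability at least $1-n^{-2}$.*

*Proof.* If Step 2 is passed, then $z_0\le\theta_t\le z_K$. So the answer in Step 3 is correct if $c=0$, and otherwise $z_{c-1}<\theta_t\le z_c$. Suppose that $\theta_t$ is neither $z_c$ nor an entry of a new list. Then it is the value of a pair within $C$. This is a pair of $W_s$ with value strictly between $z_{c-1}$ and $z_c$, so it belongs to cell $c$. Hence $\theta_t$ is always among the candidates in Step 5, and it is the smallest one with $R_t(z)\ge k$. Candidates from departed pairs do no harm.

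By (2), Steps 2 and 3 take $O(L\log^2n)$ time. In Step 5, the test $R_t(z)\ge k$ fails for $z\le z_{c-1}$ and succeeds for $z\ge z_c$. In between, (1) and (2) decide it in $O(L\log n)$ time.

The candidates form $O(L)$ sorted lists, which we prune in the manner of Johnson and Mizoguchi (1978). In each round we test the weighted median $z$ of the middle entries of the remaining lists, with their lengths as weights.

- If the test succeeds, we record $z$. From every list with middle entry at least $z$, we discard this entry and all later ones.
- If the test fails, then from every list with middle entry at most $z$, we discard this entry and all earlier ones.

A round costs $O(L\log n)$ and discards at least a quarter of the entries. After each round, $\theta_t$ is either recorded or still present. The smallest recorded value is therefore $\theta_t$, and Step 5 takes $O(L\log^2n)$ time.

Apart from the fallback, an update thus costs

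$$O\Big(\frac{nr\log^2n}{L}+r^3\log^4n+L\log^2n\Big)=O(n^\gamma\log^4n)=o(n).$$

The fallback reads the sorted window from the tree and takes $O(n)$ time. At most two compressed buffers exist simultaneously, so the memory is $O(n)$.

Finally, $R_s(z_0-)<k-nr$ and $R_s(z_K)\ge k_0+N\ge k+nr$. If $d(s,t)\le nr$, Step 2 is therefore passed. By Lemma 1, Step 4 calls the fallback with probability at most $n^{-2}$. □

### 2.3 Running Time for Noisy Signals

We now bound the drift. We say that strictly stationary noise $(\varepsilon_t)$ has *exponent* $H$ if there is a constant $\kappa$ such that

$$P\Big(\big|\#\{1\le i\le\ell:\varepsilon_i\in I\}-\ell P(\varepsilon_1\in I)\big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{\kappa\ell^{2H}}\Big) \tag{3}$$

for all open or closed half-lines $I$, all $\ell\ge1$ and all $u>0$. By Hoeffding's (1963) inequality, i.i.d. noise of any distribution has exponent $1/2$ with $\kappa=1/2$. The following lemma provides dependent examples.

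**Lemma 2.** *Let $(\xi_t)$ be a stationary standard Gaussian process whose autocorrelations satisfy $\sum_{|j|<\ell}|\rho(j)|\le b\ell^{2H-1}$ for all $\ell\ge1$. Let $(\eta_t)$ be i.i.d. and independent of $(\xi_t)$. Then $\varepsilon_t=\psi(\xi_t,\eta_t)$ has exponent $H$ for every measurable $\psi$.*

*Proof.* The number $p=b\ell^{2H-1}\ge1$ bounds the absolute row sums of the correlation matrix of $\xi_1,\dots,\xi_\ell$, and hence its eigenvalues. Under this condition, Theorem 1(i) of Chen et al. (2015) states that

$$E\prod_{i=1}^\ell h(\xi_i)\le\big(E\,h(\xi_1)^p\big)^{\ell/p}$$

for all measurable $h\ge0$. Put $Y_i=\mathbf 1\{\varepsilon_i\in I\}-P(\varepsilon_1\in I)$ and $h(x)=E(e^{\lambda Y_1}\mid\xi_1=x)$, with $\lambda\in\mathbb R$. Jensen's inequality and Hoeffding's lemma give $E\,h(\xi_1)^p\le Ee^{p\lambda Y_1}\le e^{p^2\lambda^2/8}$. Therefore $E\exp(\lambda\sum_iY_i)\le e^{\ell p\lambda^2/8}$, and Chernoff's bound yields (3) with $\kappa=b/2$. □

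In particular, stationary Gaussian ARMA noise has exponent $1/2$, and fractional Gaussian noise with Hurst index $H>1/2$ has exponent $H$. This remains true after adding independent i.i.d. outliers, and after rounding.

The usual Glivenko-Cantelli argument makes bounds of this kind uniform.

**Lemma 3.** *Let $Z$ be a random nondecreasing right-continuous function with $Z(-\infty)=0$ and nonrandom $Z(\infty)\le\ell$. Suppose that, for every $z$, each of $Z(z)$ and $Z(z-)$ deviates from its expectation by $u$ or more with probability at most $p$. Then $\sup_z|Z(z)-EZ(z)|\le u+1$ with probability at least $1-2\ell p$.*

*Proof.* For integers $0<i<Z(\infty)$, let $w_i=\min\{z:EZ(z)\ge i\}$. With probability at least $1-2\ell p$, all $Z(w_i)$ and $Z(w_i-)$ are within $u$ of their expectations. On each interval $[w_i,w_{i+1})$, and on the two unbounded pieces, $EZ$ varies by at most $1$. Monotonicity gives the claim. □

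**Theorem 2.** *Assume one of the following.*

*(a) The series is a constant signal plus stationary noise with exponent $H$, and the estimator is the Q_n or the HL estimator.*

*(b) The series is $x_t=\alpha+\beta t+\varepsilon_t$ with i.i.d. noise, the estimator is the Q_n, and $H=1/2$.*

*Then each update $t>n+L$ takes $O(n^{3H/(1+2H)}\log^4n)$ time, both with probability at least $1-2n^{-2}$ and in expectation. For i.i.d. noise, the choice $H=1/2$ gives $O(n^{3/4}\log^4n)$, uniformly over all noise distributions.*

*Proof.* Let the buffer of $W_s$ serve update $t$. Put $u=r/10$ and $p=2\exp(-u^2/(\kappa\ell^{2H}))$, where $\kappa=1$ in case (b). Since $\ell\le2L$, we have $\ell^{2H}\le16r^2/\ln^2n$. Hence $4\ell p\le n^{-2}$ for large $n$. We show that $d(s,t)\le8n(u+1)\le nr$ with probability at least $1-4\ell p$.

(a) The functions $\#\{x\in A:x\le z\}$ and $\#\{x\in D:x\le z\}$ have the same expectation. By (3) and Lemma 3, with probability at least $1-4\ell p$, the numbers of elements of $A$ and of $D$ in any interval differ by at most $\delta=4(u+1)$.

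Fix $z$, and let $F(U,V)$ count the ordered pairs in $U\times V$ with value at most $z$. Then

$$F(W_t,W_t)-F(W_s,W_s)=\big[F(A,W_t)-F(D,W_t)\big]+\big[F(W_s,A)-F(W_s,D)\big].$$

For a fixed observation, the partners which give a value at most $z$ form an interval. So each bracket is at most $n\delta$ in absolute value. Moreover,

$$F(W_t,W_t)=\begin{cases}2R_t(z)+n\mathbf 1\{z\ge0\}&\text{for the } Q_n,\\ 2R_t(z)-\#\{x\in W_t:2x\le z\}&\text{for the HL estimator,}\end{cases}$$

and likewise at time $s$. In both cases, $d(s,t)\le(n+\tfrac12)\delta\le8n(u+1)$.

(b) The pairwise differences in $W_s$ and in $W_t$ have the same distribution. By (2), $EG_A(z)=EG_D(z)$ for all $z$.

Changing one observation of $A$ changes $G_A(z)/n$ by at most $1$. Changing one observation of $C$ changes it by at most $\ell/n$. The squares of these bounds sum to at most $2\ell$. By McDiarmid's (1989) inequality, $G_A(z)/n$ deviates from its expectation by $u$ or more with probability at most $2\exp(-u^2/\ell)=p$. The same holds for $G_D$ and for the strict counts. Lemma 3 and (2) give $d(s,t)\le2n(u+1)$ with probability at least $1-4\ell p$.

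In both cases, Theorem 1 applied conditionally on the data gives the probability bound. The fallback contributes only $O(n\cdot n^{-2})$ to the expected time. □

The proof involves only the last $n+2L$ observations. For a piecewise constant signal, the conclusion of (a) therefore holds whenever these contain no level shift. Near a shift, the linear bound of Theorem 1 applies.

## 3 Comparison with the Explicit Buffer

The buffer $\mathcal B_t$ of Nunkesser et al. (2008) contains every pair of $W_t$ with value in the interval $I_t$ spanned by its smallest and largest element. New values are admitted only within this interval. When the solution leaves the buffer, the offline algorithm recomputes it, which costs $\Omega(n)$. Thus $\theta_t\in I_t$ after every update, and $I_t\subseteq I_{t-1}$ unless update $t$ recomputes the buffer. We use no other properties.

The proof of their Theorem 1 assumes $O(n)$ buffer elements. It infers from the zero mean of the solution's displacement that recomputations do not contribute to the expected time. However, the displacement has a spread of order $n$.

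**Theorem 3.** *Let the $x_t$ be i.i.d. standard normal, and suppose that the explicit buffer for the Q_n satisfies $E|\mathcal B_t|\le bn$ for all $t$. There is an integer $m$, depending only on $b$, such that for large $n$ any $m$ consecutive updates contain a recomputation with probability at least $1/2$. The expected amortized time per update is therefore $\Omega(n)$.*

*Proof.* Define $q$ by $P(|x_1-x_2|\le q)=1/4$, and let $h(x)=\Phi(x+q)-\Phi(x-q)$, where $\Phi$ is the standard normal distribution function. Fix $m$ and let $t=s+m$. Almost surely there are no ties, so $R_s(\theta_s)=R_t(\theta_t)=k$. By (2),

$$V:=R_s(\theta_s)-R_s(\theta_t)=G_A(\theta_t)-G_D(\theta_t).$$

The distribution of $V$ does not depend on $s$.

Let $n\to\infty$. The Glivenko-Cantelli theorem implies that $\theta_t\to q$ in probability. It also implies that the fraction of $C$ within distance $\theta_t$ of $x$ converges in probability to $h(x)$, uniformly in $x$. There are fewer than $m^2$ pairs within $A$ or within $D$. Hence $V/n-S_m\to0$ in probability, where

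$$S_m=\sum_{i=1}^m\big(h(x_{s+i})-h(x_{s-n+i})\big).$$

For $n\ge m$, the summands are i.i.d., bounded and centered, and their distribution does not depend on $n$. Their variance is positive because $h$ is continuous and not constant. By the central limit theorem, we can choose $m$ with $P(|S_m|>4b+1)\ge4/5$. Then $P(|V|\le4bn)\le1/4$ for large $n$.

If none of the updates $s+1,\dots,t$ recomputes the buffer, both $\theta_s$ and $\theta_t$ lie in $I_s$, and so $|\mathcal B_s|\ge|V|$. By Markov's inequality, this has probability at most

$$P(|V|\le4bn)+P(|\mathcal B_s|>4bn)\le\tfrac12 .$$

Each block of $m$ updates thus has expected cost $\Omega(n)$. □

On Gaussian white noise and with linear memory, the explicit buffer is therefore asymptotically no faster than running the fallback at every step. The compressed buffer improves on both by a factor of order $n^{1/4}/\log^4n$, and it retains the worst case guarantees of Cafaro et al. (2021).

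## 4 Conclusions

For a constant signal with i.i.d. or Gaussian ARMA noise, the Q_n and the HL estimator can be updated exactly in $O(n^{3/4}\log^4n)$ expected time with linear memory. For fractional Gaussian noise, the bound remains polynomially sublinear, given an upper bound $H<1$ on the Hurst index.

These results are asymptotic. Because of the logarithmic factors and the constants, we do not expect a gain at the window widths common in practice. We also do not claim that the exponent $3/4$ is optimal. It reflects the cubic listing time in Lemma 1, and a faster listing method with the same memory and construction time would lower it. We leave open whether linear memory allows polynomially sublinear updates for arbitrary time series.
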